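# A Short Proof of Convergence for High-Accuracy Low-Precision Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounding errors usually limit how accurately a model can be trained in low precision. The HALP algorithm of Aberger et al. (2019) removes this limit on strongly convex problems: it converges linearly to the optimum although its inner loop has a fixed number of bits. The existing proof carries rounding errors through the classical analysis of stochastic variance-reduced gradient (SVRG). We give a simpler proof, which measures distance to a *shifted target* near the optimum. With the right shift, the gradient noise cancels when a single square is expanded. No moment bound at the optimum is needed, and the contraction factor is a sum with one term for each source of error. We recover the full guarantee for general loss functions, including the absence of overflow, with a smaller factor and no higher-order remainder.

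**Keywords:** low-precision training, bit centering, variance reduction, rounding error analysis, linear convergence

## 1. Introduction

Low-precision arithmetic saves time and energy in training, but a model stored in a fixed format can only come so close to the optimum. Aberger et al. (2019) overcome this with *bit centering*, which stores the model as a high-precision offset $\tilde w$ plus a low-precision delta $\delta$. Their algorithm, HALP, runs an epoch of SVRG (Johnson and Zhang, 2013) on the delta, then moves the offset and rescales the format. Their main result (their Theorem 10) says that, under suitable conditions, nothing overflows and each epoch multiplies the expected objective gap by at most

$$\gamma+\frac{48\kappa(8L+a_{\rm lo})}{\gamma L}\left(\varepsilon+O(\varepsilon^2)\right). \tag{1}$$

Here $\gamma\in(0,1)$ is a chosen rate, $L$ is the smoothness constant, $\kappa$ is the condition number, $\varepsilon$ is the machine epsilon, and $a_{\rm lo}$ measures the error of the gradient routine.

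The original proof tracks the distance to the optimum $w^*$ and has four stages. It first bounds the second moment of the SVRG direction by passing through the component gradients at $w^*$. It then derives a separate first-moment bound to control the interaction with rounding. Next it converts the rounding errors into objective gaps, which end up on both sides of the epoch inequality. Finally it solves that inequality and expands the resulting quotient in $\varepsilon$. These stages occupy their Lemmas 11 and 12 and the proofs of their Theorems 4 and 10.

In this paper, we avoid these stages by tracking the distance to a different point:

$$\underbrace{(1-\theta)\,w^*+\theta\,\tilde w}_{\text{optimum, pulled toward the offset}}\;-\;\underbrace{\alpha\nabla f(\tilde w)}_{\text{one full-gradient step}},$$

where $\alpha$ is the step size and $\theta\approx\alpha L$. The pull toward the offset cancels the square of the sampled gradient difference. The gradient step cancels its cross term with the full gradient. A negative quadratic term is left over, and it pays for the part of the rounding error that depends on the current iterate. What remains telescopes directly to the result. The algorithm itself is unchanged.

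The paper proceeds as follows.

- In Section 3, we prove the one-step inequality for the shifted target and illustrate it on SVRG in exact arithmetic.
- In Section 4, we state the guarantee for HALP and show that it implies (1). We also show that convexity of the components, which the original proof uses without listing it, cannot be dropped.
- In Appendix A, we match our conventions to those of the original paper. Appendix B completes the proofs, using no result of that paper.

## 2. Related work

The closest work is Aberger et al. (2019), from which we take the algorithm, the error model and the hypotheses. Our overflow argument is theirs. Our treatment of the reset step is their triangle inequality with a new center, and our rounding lemma is a coarser form of their error calculation. An earlier version of that work (De Sa et al., 2018) analyzes a fixed-point variant in which each update is computed exactly and then rounded without bias. That theorem does not cover the possibly biased floating-point errors allowed here. Alistarh et al. (2017) analyze SVRG with quantized communication.

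For exact SVRG, the standard proof is that of Johnson and Zhang (2013). The recent short exposition by Lodhi (2026) follows the same route through the component gradients at the optimum, and Hu et al. (2018) recover the same rate from dissipativity theory. None of these analyses treats rounding. We share with the standard proof one textbook inequality for smooth convex functions and the final telescoping sum.

Two ingredients of our argument have clear precedents. Allen-Zhu (2018, Lemma 2.4) applies the textbook inequality between the iterate and the snapshot, as we do in (4). He cancels the resulting inner product by adding negative momentum to the algorithm, an idea also used by Zhou et al. (2018). Comparison points other than the optimum appear in last-iterate analyses of subgradient methods (Shamir and Zhang, 2013; Zamani and Glineur, 2023). Our observation is that one fixed shift of the comparison point produces Allen-Zhu's cancellation without any momentum, and that it is compatible with HALP's rounding and resets. We do not know of an earlier use of this shift.

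## 3. Shifting the Target

In this section, we work in exact arithmetic and prove the inequality on which the paper rests.

**The core idea.** The random part of an SVRG step is a difference of gradients at $\tilde w+\delta$ and at $\tilde w$. Its size is controlled by the slope of $f$ in the direction away from the offset. Progress is controlled by the slope of $f$ in the direction away from the optimum. If we measure distance to a point between the two, a weighted sum of both slopes appears, and one calculation accounts for both noise and progress.

### 3.1 Notation

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. All norms are Euclidean.

**Assumption 1** *Each $f_i$ is convex and has an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.*

Let $w^*$ be the minimizer and let $\kappa=L/\mu\ge1$. For an epoch with offset $\tilde w$, write

$$F(\delta)=f(\tilde w+\delta)-f(w^*),\qquad g=\nabla f(\tilde w),\qquad \delta^*=w^*-\tilde w,\qquad R=\|\delta^*\|.$$

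Smoothness and strong convexity give

$$\mu R\le\|g\|\le LR,\qquad \mu R^2\le 2F(0). \tag{2}$$

From a point $\delta$, with $i$ drawn uniformly, exact SVRG steps to

$$y=\delta-\alpha(v+g),\qquad\text{where}\quad v=\nabla f_i(\tilde w+\delta)-\nabla f_i(\tilde w).$$

Note that $\mathbf E[v+g]=\nabla F(\delta)$. The two slopes mentioned above satisfy

$$\langle\nabla F(\delta),\delta-\delta^*\rangle\ \ge\ F(\delta)+\frac\mu2\|\delta-\delta^*\|^2, \tag{3}$$

$$\langle\nabla F(\delta),\delta\rangle\ \ge\ F(\delta)-F(0)+\frac1{2L}\mathbf E\|v\|^2. \tag{4}$$

Inequality (3) is strong convexity. Inequality (4) is also classical (Nesterov, 2004, Theorem 2.1.5). To verify it, bound $f_i(\tilde w+v/L)$ below by convexity and above by smoothness:

$$f_i(\tilde w+\delta)+\Big\langle\nabla f_i(\tilde w+\delta),\frac vL-\delta\Big\rangle\ \le\ f_i(\tilde w)+\Big\langle\nabla f_i(\tilde w),\frac vL\Big\rangle+\frac{\|v\|^2}{2L}.$$

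Rearranging and averaging over $i$ gives (4).

### 3.2 Case Study: Exact SVRG

For a parameter $\theta$ with $\alpha L\le\theta\le1$, define the *shifted target*

$$z=(1-\theta)\delta^*-\alpha g.$$

By (2), it satisfies

$$\|z\|\le(1-\theta+\alpha L)R. \tag{5}$$

**Lemma 2** *Under Assumption 1, for every $\delta$,*

$$\mathbf E\|y-z\|^2\le\|\delta-z\|^2-2\alpha\big(F(\delta)-\theta F(0)\big)-\alpha\mu(1-\theta)\|\delta-\delta^*\|^2.$$

**Proof** Let $p=(1-\theta)(\delta-\delta^*)+\theta\delta$. Then $y-z=p-\alpha v$ and $\delta-z=p+\alpha g$, so

$$\mathbf E\|y-z\|^2-\|\delta-z\|^2=-2\alpha\langle\nabla F(\delta),p\rangle+\alpha^2\mathbf E\|v\|^2-\alpha^2\|g\|^2.$$

Adding (3) and (4) with weights $1-\theta$ and $\theta$ gives

$$\langle\nabla F(\delta),p\rangle\ge F(\delta)-\theta F(0)+\frac{\mu(1-\theta)}2\|\delta-\delta^*\|^2+\frac\theta{2L}\mathbf E\|v\|^2.$$

After substitution, the coefficient of $\mathbf E\|v\|^2$ is $\alpha^2-\alpha\theta/L\le0$. Dropping this term and $-\alpha^2\|g\|^2$ proves the claim. ■

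To see the lemma at work, let $\alpha\le1/L$, take $\theta=\alpha L$, and sum over $T$ exact steps starting from $\delta_0=0$. Since $\|z\|\le R$,

$$\frac1T\sum_{t=0}^{T-1}\mathbf E F(\delta_t)\le\alpha L\,F(0)+\frac{R^2}{2\alpha T}\le\Big(\alpha L+\frac1{\alpha\mu T}\Big)F(0).$$

This is already a complete convergence proof for SVRG. The classical argument requires $\alpha<1/(2L)$ and gives the larger factor $\big(2\alpha L+\frac1{\alpha\mu T}\big)/(1-2\alpha L)$. We have not yet used the last term of Lemma 2, which will absorb the rounding error.

## 4. Convergence of HALP for General Loss Functions

We now turn to low precision. The format has machine epsilon $\varepsilon$, underflow threshold $\eta$ and overflow threshold $M$. An extra exponent bias $B$ changes the two thresholds to $\eta_B=2^B\eta$ and $2^BM$. In the absence of overflow, rounding a scalar $b$ changes it by at most $\varepsilon|b|+\eta_B$. Coordinatewise rounding of a vector $u$ therefore satisfies

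$$\|\mathsf{fl}(u)-u\|\le\varepsilon\|u\|+\sqrt d\,\eta_B. \tag{6}$$

The errors may be random or biased, and may depend on the sampled example.

Algorithm 1 restates an epoch of HALP with option II (Aberger et al., 2019, Algorithm 7).

> **Algorithm 1** Epoch $k$ of HALP
>
> **given:** offset $\tilde w=\tilde w_k$, epoch length $T$, step size $\alpha$, bias factor $\zeta>0$.
>
> 1. In high precision, compute $g=\nabla f(\tilde w)$, $B=\lfloor\log_2(\zeta\|g\|)\rfloor$ and $s=2\|g\|/\mu$.
> 2. Set $h=\mathsf{fl}(g)$ and $\delta_0=0$.
> 3. For $t=0,\dots,T-1$, in low precision:
>    - Draw a fresh uniform index $i\in\{1,\dots,N\}$.
>    - Compute the bit-centered approximation $\hat v$ of $v=\nabla f_i(\tilde w+\delta_t)-\nabla f_i(\tilde w)$.
>    - Set $x=\mathsf{fl}\big(\delta_t-\mathsf{fl}(\alpha\,\mathsf{fl}(\hat v+h))\big)$.
>    - **Guard:** set $\delta_{t+1}=0$ if $\|x\|>s$, and $\delta_{t+1}=x$ otherwise.
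> 4. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and set $\tilde w_{k+1}=\tilde w+\delta_t$.
> 5. **Rollback:** if $f(\tilde w_{k+1})>f(\tilde w)$, set $\tilde w_{k+1}=\tilde w$.

If $g=0$, the offset is optimal and is left unchanged.

The original analysis treats the comparison in the guard as exact. Our proof allows it to be inexact at no extra effort. We say that the guard has *tolerance* $\tau\ge0$ if it resets only when $\|x\|\ge(1-\tau)s$ and keeps $x$ only when $\|x\|\le(1+\tau)s$. An exact guard has $\tau=0$.

The next three assumptions are Assumptions 2, 8 and 9 of the original paper. All constants in them are nonnegative.

**Assumption 3** *High-precision arithmetic is exact.*

**Assumption 4** *At every stored delta $\delta_t$, the gradient routine satisfies*

$$\|\hat v-v\|\le a_{\rm lo}\,\varepsilon\|\delta_t\|+c_{\rm lo}\,\eta\|\delta_t\|+c_{\rm bias}\,\eta_B.$$

**Assumption 5** *Every number computed in the inner loop has magnitude at most $r_{\rm delta}\|\delta_t\|+r_{\rm bias}\,\eta_B$, where $\delta_t$ is the stored delta.*

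The last two express the purpose of bit centering, which is to make errors and intermediate values shrink with the delta and the scale of the format.

**Theorem 6** *Let Assumptions 1, 3, 4 and 5 hold, let the guard have tolerance $\tau$, and let the format satisfy*

$$\Big(\frac{2c_{\rm lo}}\mu+\frac{c_{\rm bias}\,\zeta}2+(4L+1)\sqrt d\,\zeta\Big)\eta\le\varepsilon, \tag{7}$$

$$\frac{4(1+\tau)\,r_{\rm delta}}{\zeta\mu}+r_{\rm bias}\,\eta\le M. \tag{8}$$

*Put $\lambda=(8+a_{\rm lo}/L)\,\varepsilon$. For every $0<\alpha\le1/(8L)$ and $T\ge1$, HALP does not overflow, and*

$$\mathbf E\big[f(\tilde w_{k+1})-f(w^*)\big]\le\rho\;\mathbf E\big[f(\tilde w_k)-f(w^*)\big],\qquad \rho=\alpha L+\tau+\frac1{\alpha\mu T}+\frac{6\lambda}{\alpha\mu}.$$

*In particular, if $0<\gamma<1$ and*

$$\alpha=\frac\gamma{4L(1+\gamma)},\qquad T\ge\frac{8\kappa(1+\gamma)}{\gamma^2},$$

*then*

$$\rho\le\frac{3\gamma}4+\tau+\frac{48\kappa(8L+a_{\rm lo})}{\gamma L}\,\varepsilon. \tag{9}$$

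The proof is in Appendix B. The four terms of $\rho$ are the costs of sampling, an inexact guard, a finite epoch and rounding.

For $\tau=0$, conditions (7) and (8) are exactly those of the original theorem, and (9) implies its conclusion (1). The leading term improves from $\gamma$ to $3\gamma/4$, and there is no remainder. In particular, HALP attains the factor $\gamma$ itself once $\varepsilon\le\gamma^2L/\big(192\kappa(8L+a_{\rm lo})\big)$.

**Convexity of the components.** Aberger et al. (2019) identify their assumptions with those of Johnson and Zhang (2013), which include convexity of each $f_i$, and their Lemma 11 uses this convexity. Their displayed assumption does not list it. Including it in Assumption 1 loses nothing, because the theorem is false without it.

**Proposition 7** *For every $\gamma\in(0,1)$, the guarantee (1) fails if convexity of the components is removed from the hypotheses, even for $d=1$ and $N=2$.*

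## 5. Conclusion

We proved the linear convergence of HALP by measuring distance to a shifted target. The shift cancels the gradient noise in one expansion of a square, and the leftover strong convexity absorbs the iterate-dependent rounding error. The resulting bound is explicit, is somewhat stronger than the original, and allows the guard to be evaluated inexactly.

## Appendix A. Details of Results

This appendix records how our statement corresponds to the original one.

**Rollback.** The original pseudocode prints the rollback comparison in the direction that would reject every improvement. We follow its prose description and its proof, both of which reject increases.

**Gradient error.** The original Assumption 8 bounds the error in the offset plus the delta of the computed gradient. The offset $\nabla f_i(\tilde w)$ is exact by Assumption 3, so this error is $\hat v-v$.

**Higher-order terms.** The original notation allows the errors in that assumption to exceed their stated size by a factor $1+O(\varepsilon+\eta)$, which is $1+O(\varepsilon)$ by (7). To cover this reading, multiply $a_{\rm lo}$, $c_{\rm lo}$, $c_{\rm bias}$ and $\varepsilon$ by that factor. Then (6), (7) and (8) remain valid, and (9) holds with $\varepsilon+O(\varepsilon^2)$ in place of $\varepsilon$. This still implies (1).

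**A rounded guard.** The original pseudocode evaluates the guard in low precision, although its proof ignores the resulting error. If the norm and the threshold have relative error $O(\varepsilon)$, then $\tau=O(\varepsilon)$. Since $\tau\le\gamma/4+\tau^2/\gamma$, bound (9) again implies (1). The only change is the factor $1+\tau$ in the overflow condition (8).

## Appendix B. Proofs

We first bound the distance between the computed step $x$ and the exact step $y$. Crude constants suffice, and convexity of the components is not used here.

**Lemma 8** *In the setting of Theorem 6, suppose that $\lambda\le1$ and that no overflow occurs. Then every step from a stored delta $\delta$ satisfies*

$$\|x-y\|\le\lambda m,\qquad\text{where}\quad m=\|\delta-\delta^*\|+R.$$

**Proof** We have $\|\delta\|\le m$, $\|v\|\le Lm$ and $\|g\|\le Lm$. The choice of $B$ gives $\eta_B\le\zeta\eta\|g\|\le\zeta\eta Lm$. Each of the three terms on the left of (7) is at most $\varepsilon$, so

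$$c_{\rm lo}\,\eta\le L\varepsilon,\qquad c_{\rm bias}\,\eta_B\le2L\varepsilon m,\qquad\sqrt d\,\eta_B\le\min(L,1)\,\varepsilon m.$$

Assumption 4 now gives $\|\hat v-v\|\le(a_{\rm lo}+3L)\varepsilon m$. We apply (6) to the four roundings in turn, using $(a_{\rm lo}+8L)\varepsilon\le L$ and $\alpha L\le1/8$.

| Vector being rounded | Bound on its norm | Bound on the new error |
|---|---|---|
| $g$ | $Lm$ | $2L\varepsilon m$ |
| $\hat v+h$ | $2Lm+(a_{\rm lo}+5L)\varepsilon m\le3Lm$ | $4L\varepsilon m$ |
| $\alpha\,\mathsf{fl}(\hat v+h)$ | $\alpha(3+4\varepsilon)Lm\le m$ | $2\varepsilon m$ |
| $\delta-\mathsf{fl}(\alpha\,\mathsf{fl}(\hat v+h))$ | $(2+2\varepsilon)m\le3m$ | $4\varepsilon m$ |

The error in $\hat v$ and the first two rounding errors enter $x$ multiplied by $\alpha$. Hence

$$\|x-y\|\le\alpha(a_{\rm lo}+9L)\varepsilon m+6\varepsilon m\le\lambda m.\qquad■$$

**Proof of Theorem 6** *Overflow.* Since $\zeta\|g\|\le2^{B+1}$, every stored delta has norm at most $(1+\tau)s\le2^B\cdot4(1+\tau)/(\zeta\mu)$. By Assumption 5 and (8), every number computed in the inner loop has magnitude at most $2^BM$, so none overflows.

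*Choice of target.* Condition on the history up to the start of epoch $k$. If $\rho\ge1$, the rollback already gives the claim. So assume that $\rho<1$, and take $\theta=\alpha L+\tau$ in the definition of $z$. Then $\theta<1$ and

$$6\lambda\le\alpha\mu(1-\theta). \tag{10}$$

In particular $\lambda\le1/48$, so Lemma 8 applies.

*The guard.* By (5) and (2), $\|z\|\le(1-\tau)R\le(1-\tau)s/2$. A reset therefore happens only when $\|x\|\ge2\|z\|$, and then $\|x-z\|\ge\|z\|=\|0-z\|$. Whether or not the guard resets, we have $\|\delta_{t+1}-z\|\le\|x-z\|$.

*One step.* Let $m=\|\delta_t-\delta^*\|+R$. Since $y-z=(\delta_t-\delta^*)+\theta\delta^*-\alpha v$, we have $\|y-z\|\le9m/8$. By Lemma 8 and the triangle inequality,

$$\begin{aligned}\|\delta_{t+1}-z\|^2&\le\|y-z\|^2+\big(\tfrac94+\lambda\big)\lambda m^2\\&\le\|y-z\|^2+6\lambda\|\delta_t-\delta^*\|^2+6\lambda R^2.\end{aligned}$$

Take expectations and apply Lemma 2 conditionally on $\delta_t$. By (10), the last term of that lemma absorbs $6\lambda\|\delta_t-\delta^*\|^2$, leaving

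$$\mathbf E\|\delta_{t+1}-z\|^2\le\mathbf E\|\delta_t-z\|^2-2\alpha\big(\mathbf EF(\delta_t)-\theta F(0)\big)+6\lambda R^2.$$

*One epoch.* Sum over $t=0,\dots,T-1$. Using $\|\delta_0-z\|\le R$ and then $R^2\le2F(0)/\mu$,

$$\frac1T\sum_{t=0}^{T-1}\mathbf EF(\delta_t)\le\theta F(0)+\frac{R^2}{2\alpha T}+\frac{3\lambda R^2}\alpha\le\rho\,F(0).$$

The left side is the expected gap before the rollback, which can only lower it. Averaging over the history proves the contraction.

Finally, the stated choices of $\alpha$ and $T$ give

$$\alpha L\le\min\Big(\frac18,\frac\gamma4\Big),\qquad\frac1{\alpha\mu T}\le\frac\gamma2,\qquad\frac6{\alpha\mu}=\frac{24\kappa(1+\gamma)}\gamma\le\frac{48\kappa}\gamma,$$

and (9) follows. ■

The remaining proof only shows that a hypothesis is necessary. Theorem 6 does not depend on it.

**Proof of Proposition 7** For a small dyadic rational $\mu>0$, take

$$f_1(w)=\frac{w^2}2,\qquad f_2(w)=\frac{(2\mu-1)w^2}2,\qquad\tilde w_1=1.$$

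Then $f(w)=\mu w^2/2$ and $L=1$. The step size $\alpha=\gamma/(4(1+\gamma))$ does not depend on $\mu$.

Use an exact guard, and compute $\hat v$ by one rounded multiplication. Assumption 4 then holds with $a_{\rm lo}=c_{\rm bias}=1$ and $c_{\rm lo}=0$. Take $\varepsilon$ small enough that $\lambda\le\mu$, and $\eta>0$ small enough for (7). The table in Lemma 8 bounds every computed number by $4m\le4|\delta_t|+8R$. Since $R\le2^{B+1}/(\zeta\mu)$, Assumption 5 holds with $r_{\rm delta}=4$ and $r_{\rm bias}=16/(\zeta\mu\eta)$. Condition (8) holds for large $M$.

In the first epoch, $g=\mu$ and $R=1$. The guard never increases the magnitude of the delta, so Lemma 8 gives

$$|\delta_{t+1}|\le(1\pm\alpha+\mu)|\delta_t|+3\mu,$$

where the sign is determined by the sampled index and is uniform. Let

$$q=\tfrac12\Big(\sqrt{1-\alpha+\mu}+\sqrt{1+\alpha+\mu}\Big).$$

By strict concavity of the square root, $q$ tends to a limit below $1$ as $\mu\to0$. Subadditivity gives $\mathbf E\sqrt{|\delta_{t+1}|}\le q\,\mathbf E\sqrt{|\delta_t|}+\sqrt{3\mu}$. Hence, for small $\mu$, we have $\mathbf E\sqrt{|\delta_t|}\le\sqrt{3\mu}/(1-q)$ for every $t$.

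After the rollback, the ratio of the new gap to the old one is $\min\{1,(1+\delta_t)^2\}\ge1-2\sqrt{|\delta_t|}$. For every $T$, its expectation is therefore at least

$$1-\frac{2\sqrt{3\mu}}{1-q}.$$

Fix $\mu$ so small that this exceeds $(1+\gamma)/2$. As $\varepsilon\to0$, the factor (1) tends to $\gamma$, so the guarantee fails. ■

## References

Christopher R. Aberger, Christopher De Sa, Megan Leszczynski, Alana Marzoev, Kunle Olukotun, Christopher Ré, and Jian Zhang. High-accuracy low-precision training. Manuscript, 2019. `https://dawn.cs.stanford.edu/pubs/halp-preprint2018.pdf`.

Dan Alistarh, Demjan Grubic, Jerry Li, Ryota Tomioka, and Milan Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *Advances in Neural Information Processing Systems*, 2017.

Zeyuan Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 2018. arXiv:1603.05953, version 6.

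Christopher De Sa, Megan Leszczynski, Jian Zhang, Alana Marzoev, Christopher R. Aberger, Kunle Olukotun, and Christopher Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

Bin Hu, Stephen Wright, and Laurent Lessard. Dissipativity theory for accelerating stochastic variance reduction: A unified analysis of SVRG and Katyusha using semidefinite programs. arXiv:1806.03677, 2018.

Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, pages 315–323, 2013.

Alina Lodhi. Variance reduction note 4: The convergence of SVRG. arXiv:2611.05075, 2026.

Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Ohad Shamir and Tong Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

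Moslem Zamani and François Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

Kaiwen Zhou, Fanhua Shang, and James Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. arXiv:1806.11027, 2018.
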